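# Sweeping the Penalty Parameter: Polylogarithmic Complexity of Proximal AMA for Convex Problems with a Finite Coupling Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that varying the penalty parameter, with no other modification, can reduce the iteration count of Proximal AMA from polynomial to polylogarithmic in the accuracy. The relevant quantity is a *coupling constant*, which measures how fast optimal solutions move with the right-hand side of the constraint. Suppose that a saddle point exists and that this constant is at most $\chi\ge1$ after normalization. If all variables are treated by proximal steps, then penalties prescribed in terms of $\chi$ and $\varepsilon$ bring the relative optimality residual of the last iterate below $\varepsilon$ in $O(\chi^2\log^3(1/\varepsilon))$ steps. A smooth strongly convex first block with dual condition number $\kappa$ adds $O(\kappa\log^2(1/\varepsilon))$ steps. For coordinatewise separable objectives, $\chi$ depends only on the constraint matrix. A constant penalty may need of order $1/\varepsilon$ steps, and no penalty rule improves the factor $\chi^2$, while an anchored variant needs $O(\chi\log^5(1/\varepsilon))$ steps. We also obtain a polylogarithmic bound for the Douglas–Rachford alternating direction iteration for positive definite systems $(Q_1+Q_2)z=q$, in which commutativity is replaced by a bound on $\|(Q_1+Q_2)^{-1}Q_2\|$.

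## 1 Introduction and preliminaries

Tseng's alternating minimization algorithm AMA [22] and its proximal versions [4, 19] solve linearly constrained convex problems by treating the blocks of the objective separately. Bitterlich, Csetnek and Wanka [5] introduced a dynamical system whose explicit discretization is Proximal AMA. A distinctive feature of their system is that the penalty $c(t)$ and the proximal metrics depend on time. They proved weak convergence for a decreasing penalty that stays away from zero. They then asked about rates, about acceleration, and about what time-varying metrics can achieve in the discretized schemes. We address these questions for the discretization with unit step.

We consider the problem
$$\min_{x\in\mathcal H,\ z\in\mathcal G} f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=b,\tag{1}$$
where $\mathcal H,\mathcal G,\mathcal K$ are real Hilbert spaces, $f$ and $g$ are proper, convex and lower semicontinuous, $A:\mathcal H\to\mathcal K$ and $B:\mathcal G\to\mathcal K$ are linear and continuous, and $b\in\mathcal K$. The additional smooth terms of [5] are regarded as parts of $f$ and $g$. We scale the constraint so that $\|B\|\le1$. Throughout, the Lagrangian
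$$L(x,z,y)=f(x)+g(z)+\langle y,b-Ax-Bz\rangle$$
is assumed to have a saddle point $(x^*,z^*,y^*)$. For standard facts from convex analysis we refer to [2].

The full splitting scheme of [5] uses the metrics $M_1=0$ and $M_2=\tau^{-1}\mathrm{Id}-cB^*B$. With $\tau=1/(2c)$ it reads, for $k\ge1$,
$$\begin{cases}
x_{k-1}=\operatorname{argmin}_x\{f(x)-\langle y_{k-1},Ax\rangle\},\\[1mm]
z_k=\operatorname{Prox}_{g/(2c_k)}\Big(z_{k-1}+\frac1{2c_k}B^*y_{k-1}-\frac12B^*(Ax_{k-1}+Bz_{k-1}-b)\Big),\\[1mm]
y_k=y_{k-1}+c_k(b-Ax_{k-1}-Bz_k).
\end{cases}\tag{2}$$
We study (2) in two settings.

**(S)** *Smooth strongly convex first block.* The function $f$ is $\sigma$-strongly convex with $\|A\|^2\le\sigma$, and $\phi:=f^*\circ A^*$ is $1/\kappa$-strongly convex for some $\kappa\ge1$.

The inequality $\|A\|^2\le\sigma$ is a scaling of the objective, and it makes $\nabla\phi$ $1$-Lipschitz. The second condition holds if $\nabla f$ is Lipschitz and $A$ is surjective, as in the example of [5].

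**(P)** *Purely proximal setting.* $\mathcal H=\{0\}$ and $f=0$.

Every problem (1) takes this form once $(x,z)$ is regarded as a single block, and the proximal step then splits into one for $f$ and one for $g$. In this setting (2) is the linearized method of multipliers, a form of the algorithm of Chambolle and Pock [7].

We say that $(x,z,y)$ *has residual* $(r,s)$ if
$$A^*y\in\partial f(x),\qquad B^*y+r\in\partial g(z),\qquad Ax+Bz=b+s.\tag{3}$$
Put $M:=2\,\mathrm{Id}-B^*B$, so that $\mathrm{Id}\preccurlyeq M\preccurlyeq2\,\mathrm{Id}$. By the optimality conditions in (2), the iterate $(x_k,z_k,y_k)$ has the residual
$$r_k=c_kM(z_{k-1}-z_k),\qquad s_k=Ax_k+Bz_k-b.\tag{4}$$
We write
$$\operatorname{Res}_k=(\|r_k\|^2+\|s_k\|^2)^{1/2},\qquad D=(\|z_0-z^*\|^2+\|y_0-y^*\|^2)^{1/2}.$$

Our main results are Theorems 11 and 13. Suppose that the coupling constant of Definition 1 is at most $\chi\geq1$, and let $\log c_k$ sweep slowly through a sequence of shrinking intervals. Then $\operatorname{Res}_K\le\varepsilon D$ holds after
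$$K=O\big(\chi^2\log^3(1/\varepsilon)\big)$$
steps in setting (P), with an additional $O(\kappa\log^2(1/\varepsilon))$ in setting (S). No smoothness, strong convexity or growth condition is imposed on $g$. The implied constants are absolute but very large, and we have not tried to optimize them. Proximal points are assumed to be computed exactly.

Three lines of earlier work are relevant.

First, the usual linear rates for splitting methods depend polynomially on strong convexity, smoothness or error bound constants [1, 10, 12, 15]. The accelerated methods of [7, 9] reach $O(1/k^2)$ under partial regularity. Without further information, sublinear rates are unavoidable [17]. In Theorem 13 none of these constants appears.

Second, Hochbaum and Shanthikumar [14] solve separable convex problems by a proximity and scaling method that calls a linear programming solver. Cole, Hertrich, Tao and Végh [8] designed a first order method for linear programs whose complexity is polynomial in the dimension and the circuit imbalance, and polylogarithmic in the other data. Corollary 14 gives a bound of this kind for all separable convex objectives, for the unmodified iteration (2), with no explicit dependence on the dimension.

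Third, cycling through geometrically spaced parameters is a classical device for alternating direction methods with commuting matrices [3, 23], and it is the source of our schedules. Pearcy [18] and Widlund [24] studied noncommutative cases under other hypotheses. Corollary 17 needs only a regularity bound, whose role resembles that of elliptic regularity in multigrid theory [6]. We are not aware of a comparable result for nonlinear, nonsmooth splitting.

Section 2 introduces the coupling constant and the schedules, and gives lower bounds. Section 3 contains the estimates along one sweep. The complexity results follow in Section 4.

## 2 Coupling constant, schedules, examples

The conditions (3) are the optimality conditions of a perturbed problem, whose optimal value is
$$V(r,s)=\inf\{f(x)+g(z)-\langle r,z\rangle:\ Ax+Bz=b+s\}.$$
If (3) holds, then $V(r,s)$ is finite, and for all $r'$ and $s'$
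$$V(r',s)\le V(r,s)-\langle z,r'-r\rangle,\qquad V(r,s')\ge V(r,s)+\langle y,s'-s\rangle.\tag{5}$$
Let $\mathcal R$ and $\mathcal S$ be the sets of all $r$ and of all $s$ that occur in (3). By (5), $V$ is finite on $\mathcal R\times\mathcal S$.

**Definition 1.** The *coupling constant* of (1) is the least $\chi_0\in[0,+\infty]$ such that
$$|V(r,s)-V(r',s)-V(r,s')+V(r',s')|\le\chi_0\|r-r'\|\,\|s-s'\|\tag{6}$$
for all $r,r'\in\mathcal R$ and $s,s'\in\mathcal S$.

For smooth $V$ the optimal $z$ equals $-\nabla_rV$, so $\chi_0$ bounds the sensitivity of $z$ to the right-hand side. It does not bound the sensitivity of $z$ to the cost, or that of $y$ to the right-hand side. These two enter the usual error bounds, and here they may be infinite.

For $B\ne0$ defined on $\mathbb R^d$, put
$$\chi_B=\max\{1/\sigma_{\min}(B_J):\ \text{the columns of }B\text{ indexed by }J\ne\emptyset\text{ are linearly independent}\}.$$
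This is the condition measure of Stewart [20] and Todd [21]. The first part of the next proof is the classical proximity argument for separable problems; see [14].

**Lemma 2.** *Let $\mathcal G=\mathbb R^d$, $B\ne0$ and $g(z)=\sum_ig_i(z^i)$. Then $\chi_0\le\chi_B$ in setting* (P)*, and $\chi_0\le\sqrt\kappa\,\chi_B$ in setting* (S)*.*

*Proof.* For $r\in\mathcal R$ let $G_r(u)=\inf\{g(z)-\langle r,z\rangle:Bz=u\}$. By the second relation in (3), this convex function has a continuous affine minorant. Hence it is finite on $B(\operatorname{dom}g)$.

Take $z,z'\in\operatorname{dom}g$, and put $v=z'-z$, $u=Bz$ and $u'=Bz'$. The polyhedron
$$\{e:\ Be=Bv,\quad e^iv^i\ge0\ \ \forall i,\quad e^i=0\text{ if }v^i=0\}$$
is in standard form up to signs, and it contains $v$. Thus $v=e+e'$, where $e$ is a convex combination of vertices and $e'$ lies in the recession cone. Vertices are supported on independent columns, so $\|e\|\le\chi_B\|u'-u\|$. Each $e^i$ lies between $0$ and $v^i$, so convexity of the $g_i$ gives
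$$g(z+e)+g(z'-e)\le g(z)+g(z').$$
We have $B(z+e)=u'$ and $B(z'-e)=u$. Taking the infimum over $z$ and $z'$ with $u$ and $u'$ fixed, we get
$$G_r(u')+G_{r'}(u)\le G_r(u)+G_{r'}(u')+\chi_B\|r-r'\|\,\|u-u'\|.$$
Therefore $G_r-G_{r'}$ is $\chi_B\|r-r'\|$-Lipschitz on $B(\operatorname{dom}g)$. In setting (P) we have $V(r,s)=G_r(b+s)$, and the claim follows.

In setting (S), the function $\phi^*(v)=\inf\{f(x):Ax=v\}$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. Denoting lower semicontinuous hulls by a bar, we have
$$V(r,s)=\min_u\{\phi^*(b+s-u)+\overline G_r(u)\}.$$
This function is differentiable in $s$. If $u$ is the minimizer, its gradient is $\eta=\nabla\phi^*(b+s-u)\in\partial\overline G_r(u)$.

Extend $G_r-G_{r'}$ to a function $h$ on $\mathcal K$ with the same Lipschitz constant. Then $\overline G_r=\overline G_{r'}+h$. Let $u'$ and $\eta'$ correspond to $(r',s)$. The two subgradient inequalities, followed by strong monotonicity and cocoercivity of $\nabla\phi^*$, give
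$$h(u')-h(u)\ge\langle\eta-\eta',u'-u\rangle\ge\kappa^{-1/2}\|\eta-\eta'\|\,\|u-u'\|.$$
Hence $\|\eta-\eta'\|\le\sqrt\kappa\,\chi_B\|r-r'\|$. Integration from $s$ to $s'$ yields (6). ∎

We now define the penalties.

**Definition 3.** Let $n,T\ge1$ be integers, and let $\ell_\nu=13(n+1-\nu)$ for $\nu=0,\dots,n$. For integers $p\neq q$, the *sweep* $S(p,q)$ is the geometric progression from $2^p$ to $2^q$ with ratio $2^{\pm1/T}$.

- The *sawtooth schedule* consists of the teeth $\nu=0,\dots,n$. Tooth $\nu$ consists of $T$ copies of $1$ followed by $S(0,-\ell_\nu)$.
- The *zigzag schedule* consists of the $n+1$ sweeps
$$S(0,-\ell_0),\quad S(-\ell_1,\ell_1),\quad S(\ell_2,-\ell_2),\quad S(-\ell_3,\ell_3),\quad\dots$$

Either list is denoted by $c_1,\dots,c_K$.

Each of these sweeps and teeth has at most $27(n+1)T$ terms, so
$$K\le27(n+1)^2T.\tag{7}$$
Since $1-2^{-1/T}\ge1/(2T)$, the sum of the terms of a sweep is at most $2T$ times its largest term.

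The following examples show what cannot be achieved.

**Example 4 (constant penalties are slow).** In setting (P), let $0<\mu\le1/4$, $\mathcal G=\mathbb R^2$, $Bz=z^1$, $b=0$ and
$$g(z)=\tfrac1{2\mu}(z^1)^2+\tfrac\mu2(z^2)^2,\qquad z_0=(\mu,1),\qquad y_0=1.$$
Then $\chi_0\le1$ and $D\le2$. We claim that every constant penalty $c$ gives $\operatorname{Res}_k\ge\mu/2$ for $k\le1/(4\mu)$.

If $c\ge1$, the second component of $r_k$ equals $\mu(1+\mu/(2c))^{-k}\ge\mu/2$.

Let $c\le1$. The pair $(z^1,y)$ follows (2) on its own, and its starting point has residual $(0,\mu)$. Inequality (10) below gives $|r_k^1|\le\mu$ and $|s_k|\le\mu$. Thus $y_k\ge1-k\mu\ge3/4$, and $s_k=\mu(y_k+r^1_k)\ge\mu/2$.

**Example 5 (no penalty rule improves $\chi^2$).** In setting (P), let $g=0$ on $\mathbb R^2$, $b=0$ and $B=\chi^{-1}\mathrm{Id}$ with $\chi\ge1$. Then $\chi_0=\chi$. Whatever the value of $c_k$, (2) gives
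$$\det(z_k,y_k)=\det(z_k,y_{k-1})=\big(1-\tfrac1{2\chi^2}\big)\det(z_{k-1},y_{k-1}).$$
Moreover, $(r_k,s_k)=\chi^{-1}(-y_k,z_k)$. For orthonormal $z_0,y_0$ it follows that
$$\operatorname{Res}_k\ge\chi^{-1}\big(1-\tfrac1{2\chi^2}\big)^{k/2}D.$$
So any choice of penalties in (2), adaptive or not, needs $\Omega(\chi^2\log\frac1{\chi\varepsilon})$ steps to reach $\operatorname{Res}_k\le\varepsilon D$.

**Example 6 (no span method improves $\chi$).** This is the standard shift construction; compare [16]. In setting (P), let $\chi\ge4$, $g=0$ on $\ell^2$, $b=e_1$ and $B=\frac12(\mathrm{Id}-qU)$, where $q=1-2/\chi$ and $U$ is the right shift. Then $\chi_0=\|B^{-1}\|\le\chi$ and $z^*=2(1,q,q^2,\dots)$.

A vector $z$ built from $b$ by linear combinations and $k$ products with $B$ or $B^*$ is supported on the first $k+1$ coordinates. Hence $\|Bz-b\|\ge\chi^{-1}q^{k+1}\|z^*\|$, and $\Omega(\chi\log\frac1{\chi\varepsilon})$ products are needed.

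## 3 Estimates along a sweep

The usual energy functional is $c\|z-z^*\|_M^2+c^{-1}\|y-y^*\|^2$. The changes of $c$ in our schedules could increase it by a factor $2^{\Theta(n^2)}$, so it cannot be used. We show instead that $z$ and $y$ *separately* behave like proximal point sequences for convex functions, up to an error controlled by $\chi_0$. The argument will also be applied with $z$ and $y$ exchanged, so we state it abstractly.

**Definition 7.** Let $\mathcal X,\mathcal Y$ be real Hilbert spaces and let $\theta\ge1$. A set $\mathcal F\subseteq\mathcal X\times\mathcal X\times\mathcal Y$ is *$\theta$-cyclic* if for every $(z^\circ,r^\circ,s^\circ)\in\mathcal F$ there is a real-valued function $W$ such that
$$W(r')\ge W(r)+\langle z,r'-r\rangle-\theta\|s-s^\circ\|\,\|r'-r\|\tag{8}$$
for all $(z,r,s),(z',r',s')\in\mathcal F$.

For a sequence $(z_k,r_k,s_k)_{k\ge1}$ in $\mathcal F$ and weights $\gamma_k>0$, put
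$$\rho_k=(\gamma_k^2\|r_k\|^2+\|s_k\|^2)^{1/2}.$$
The sequence is a *run* if for each $k\ge2$ there is $\beta_k\ge0$ with

- **(R1)** $z_k=z_{k-1}-\gamma_kr_k$;
- **(R2)** $\rho_k^2+\beta_k^2\le\gamma_k^2\|r_{k-1}\|^2+\|s_{k-1}\|^2$;
- **(R3)** $\gamma_k\|r_k-r_{k-1}\|\le\beta_k+|\gamma_k^2/\gamma_{k-1}^2-1|\,\|s_{k-1}\|$.

By (R2), every run satisfies
$$\rho_k\le\max\{1,\gamma_k/\gamma_{k-1}\}\,\rho_{k-1}.\tag{9}$$

**Lemma 8.** *Let $\chi\ge\max\{1,\chi_0\}$ and $\gamma_k=1/c_k$, and equip $\mathcal G$ with the inner product $\langle\cdot,M\cdot\rangle$. Consider* (2) *in setting* (P)*, or in setting* (S) *with $c_k\le1$.*

1. *$(z_k,M^{-1}r_k,s_k)$ is a run with weights $\gamma_k$ in a $2\chi$-cyclic set containing $(z^*,0,0)$.*
2. *In setting* (P)*, $(y_k,s_k,M^{-1}r_k)$ is a run with weights $c_k$ in a $2\chi$-cyclic set containing $(y^*,0,0)$.*
3. *In setting* (S)*, if $c_k=1$, then $\frac2\kappa\|s_k\|^2$ may be added to the left-hand side of* (R2)*.*
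4. *If $c_1=1$, then $\rho_1$, $\|z_1-z^*\|_M$ and $\|y_1-y^*\|$ are at most $R:=2\sqrt2\,D$.*

*Proof.* Consider all tuples satisfying (3). By (5) and (6), the triples $(z,r,s)$ satisfy (8) in the original norms, with constant $\chi_0$ and $W=-V(\cdot,s^\circ)$. The triples $(y,s,r)$ do so with $W=V(r^\circ,\cdot)$. Write $|r|=\|M^{-1}r\|_M$. Since $|r|\le\|r\|\le\sqrt2\,|r|$, the change of inner product costs a factor of at most $\sqrt2$.

Property (R1) is (4). Put
$$v_k=Ax_{k-1}+Bz_k-b=\gamma_k(y_{k-1}-y_k),$$
so that $B(z_k-z_{k-1})=v_k-s_{k-1}$. Monotonicity of $\partial g$ gives
$$\gamma_k^2\langle r_k-r_{k-1},M^{-1}r_k\rangle+\langle v_k-s_{k-1},v_k\rangle\le0.$$
With $\beta_k^2=\gamma_k^2|r_k-r_{k-1}|^2+\|v_k-s_{k-1}\|^2$, this is equivalent to
$$\gamma_k^2|r_k|^2+\|v_k\|^2+\beta_k^2\le\gamma_k^2|r_{k-1}|^2+\|s_{k-1}\|^2.\tag{10}$$

In setting (P) we have $v_k=s_k$. This proves 1, and division by $\gamma_k^2$ proves 2.

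In setting (S) we have $Ax_k=\nabla\phi(y_k)$, so
$$c_ks_k=(\mathrm{Id}-c_k\nabla\phi)(y_{k-1})-(\mathrm{Id}-c_k\nabla\phi)(y_k).$$
Hence $\|s_k\|\le(1-c_k/\kappa)\|v_k\|$, which proves 1 and 3.

For 4, let $\mathcal T(z,y)=(\partial g(z)-B^*y,\,Bz-b)$ and $\mathcal M_c=\operatorname{diag}(cM,c^{-1}\mathrm{Id})$. The operator $\mathcal T$ is maximally monotone. Therefore
$$J_c=(\mathrm{Id}+\mathcal M_c^{-1}\mathcal T)^{-1}\tag{11}$$
is firmly nonexpansive in the norm $\|\cdot\|_c$ induced by $\mathcal M_c$. A step of (2) is the map $(z,y)\mapsto J_c(z,y-c\nabla\phi(y))$, where $\phi=0$ in setting (P). For $c=1$ this map is nonexpansive and fixes $(z^*,y^*)$. So $(z_1,y_1)$ is within $\sqrt2D$ of this point in $\|\cdot\|_1$, and $\rho_1\le\|(z_0,y_0)-(z_1,y_1)\|_1\le2\sqrt2D$. ∎

In the next two lemmas we fix a run in a $\theta$-cyclic set $\mathcal F$, a reference point $(z^\circ,r^\circ,s^\circ)\in\mathcal F$ and a number $\rho\ge\|s^\circ\|$. We put $w_k=z_k-z^\circ$, and we call an index $k$ *controlled* if
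$$\rho_k\le\rho\qquad\text{and}\qquad\gamma_k\|r^\circ\|\le\rho.$$

**Lemma 9.** (i) *If $i+1,\dots,p$ are controlled, then*
$$\|w_p\|\le\|w_i\|+\|r^\circ\|\sum_{k=i+1}^p\gamma_k+\rho\sqrt{8\theta(p-i)}.$$

(ii) *Let $j,\dots,p$ be controlled, let $\|w_j\|,\|w_p\|\le Z$, and let $\gamma_k=(1+\vartheta)\gamma_{k-1}$ for $j<k\le p$, where $0\le\vartheta\le1$. Then*
$$\sum_{k=j+1}^p\gamma_k^2\|r_k\|^2\le4\rho Z+8\theta\rho^2+\frac\vartheta2Z^2+2\theta\rho\sum_{k=j+1}^p\gamma_k\|r_k-r_{k-1}\|.$$

*Proof.* Subtract $W(r^\circ)+\langle z^\circ,\cdot-r^\circ\rangle$ from $W$. Then (8) holds with $z-z^\circ$ in place of $z$, and $W(r^\circ)=0$. Let $k$ be controlled. Applying (8) in both directions between the reference point and the $k$-th point gives
$$0\le W(r_k)\le\langle w_k,r_k-r^\circ\rangle+2\theta\rho\|r_k-r^\circ\|.\tag{12}$$

(i) Since $\gamma_k\|r_k-r^\circ\|\le2\rho$, (12) yields $\gamma_k\langle w_k,r_k-r^\circ\rangle\ge-4\theta\rho^2$. By (R1),
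$$w_{k-1}-\gamma_kr^\circ=w_k+\gamma_k(r_k-r^\circ).$$
Hence
$$\|w_k\|^2\le(\|w_{k-1}\|+\gamma_k\|r^\circ\|)^2+8\theta\rho^2,$$
and the claim follows by induction.

(ii) We use the functional $P_k=\langle r_k,w_k\rangle-W(r_k)$. Apply (8) at the point $k-1$ with $r'=r_k$. Together with (R1), this gives
$$P_k-P_{k-1}\le-\gamma_k\|r_k\|^2+2\theta\rho\|r_k-r_{k-1}\|.\tag{13}$$
By (12),
$$\gamma_jP_j\le\rho Z,\qquad-\gamma_pP_p\le\rho Z+4\theta\rho^2,$$
and for $j<k\le p$
$$\gamma_kP_k\le\langle w_{k-1}-w_k,w_k\rangle\le\tfrac12(\|w_{k-1}\|^2-\|w_k\|^2).$$
Now multiply (13) by $\gamma_k$ and sum over $k$, using
$$\gamma_k(P_{k-1}-P_k)=(1+\vartheta)(\gamma_{k-1}P_{k-1}-\gamma_kP_k)+\vartheta\gamma_kP_k.\qquad∎$$

The next lemma is the central step. Inequality (9) allows $\rho_k$ to grow as fast as the weights, but during a slow sweep it stays small. From now on, $\delta=2^{-11}$.

**Lemma 10.** *Let $i\le j<l$, and assume that*

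- (a) *$\|w_i\|\le\rho$, $\ \gamma_k\|r^\circ\|\le\rho$ for $i<k\le l$, and $\|r^\circ\|\sum_{k=i+1}^l\gamma_k\le\delta T\rho$;*
- (b) *$\rho_k\le\rho$ for $i<k<j$, and $\rho_j\le\rho/8$;*
- (c) *$\gamma_k=2^{1/T}\gamma_{k-1}$ for $j<k\le l$;*
- (d) *$\theta\sqrt{l-i}\le\delta T$.*

*Then $\rho_k\le\rho/4$ for $j\le k\le l$.*

*Proof.* By (d), $1\le\theta\le\delta T$. Let $j<p\le l$, and suppose that the claim holds for $j\le k<p$. By (9), $\rho_p\le\rho/2$. So $j$ and $i+1,\dots,p$ are controlled, and Lemma 9(i) bounds $\|w_j\|$ and $\|w_p\|$ by $Z=5\delta T\rho$.

Put $Q=\sum_{k=j+1}^p\beta_k^2$. Since $2^{2/T}-1\le3/T$, property (R3) and (d) give
$$2\theta\rho\sum_{k=j+1}^p\gamma_k\|r_k-r_{k-1}\|\le2\theta\rho\Big(\sqrt{(l-i)Q}+\frac{3(l-i)\rho}T\Big)\le2\delta T\rho\sqrt Q+6\delta^2T\rho^2.$$
Lemma 9(ii), with $\vartheta=2^{1/T}-1\le1/T$, therefore yields
$$\sum_{k=j+1}^p\gamma_k^2\|r_k\|^2\le(28\delta+19\delta^2)T\rho^2+2\delta T\rho\sqrt Q\le29\delta T\rho^2+2\delta T\rho\sqrt Q.$$

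On the other hand, (R2) gives
$$\rho_k^2+\beta_k^2\le\rho_{k-1}^2+\tfrac3T\gamma_{k-1}^2\|r_{k-1}\|^2.$$
Summing over $j<k\le p$, we obtain
$$\rho_p^2+Q\le(1+3\delta)\frac{\rho^2}{64}+87\delta\rho^2+6\delta\rho\sqrt Q.$$
Since $6\delta\rho\sqrt Q\le Q+9\delta^2\rho^2$, it follows that $\rho_p^2\le(\frac1{64}+88\delta)\rho^2\le\rho^2/16$. ∎

If $T\ge2^{28}\theta^2(n+1)$, then (d) holds whenever $l-i\le54(n+1)T$. This covers one tooth, or two consecutive sweeps.

## 4 Convergence of the iterates

We begin with setting (S). Within each tooth the penalty is nonincreasing, as in [5], and it is reset between the teeth.

**Theorem 11.** *In setting* (S)*, let $\max\{1,\chi_0\}\le\chi<+\infty$. Run* (2) *with the sawtooth schedule, where*
$$T\ge\max\{2^{30}\chi^2(n+1),\ 2^9\kappa\}.$$
*Then*
$$\operatorname{Res}_K\le8\cdot4^{-n}D,\qquad\sqrt\sigma\,\|x_K-x^*\|\le\|y_K-y^*\|\le10\sqrt{\kappa K}\,2^{-n}D.$$
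*In particular, $O(\chi^2\log^3(1/\varepsilon)+\kappa\log^2(1/\varepsilon))$ steps give $\operatorname{Res}_K\le\varepsilon D$ for $0<\varepsilon\le1/2$.*

*Proof.* We use the run of Lemma 8 with $\theta=2\chi$, and the norm $|\cdot|$ from the proof of that lemma. We claim that $\rho_k\le\varepsilon_\nu:=2\cdot4^{-\nu}R$ throughout the sweep of tooth $\nu$.

For $\nu=0$, (9) gives $\rho_k\le R$ up to the first index $j$ of the sweep. Lemma 10 applies with $i=1$, $\rho=8R$ and the reference point $(z^*,0,0)$.

Let $\nu\ge1$. Let $i$ and $l$ be the last indices of teeth $\nu-1$ and $\nu$, and let $j=i+T+1$. Take the $i$-th point of the run as reference point, and put $\rho=\varepsilon_{\nu-1}$. Then
$$w_i=0,\qquad\|s_i\|\le\rho,\qquad|r_i|\le2^{-\ell_\nu-13}\rho,\qquad\sum_{k=i+1}^l\gamma_k\le4T\,2^{\ell_\nu}.$$
So (a), (c) and (d) hold. By (9), $\rho_k$ is nonincreasing for $i\le k\le j$. To obtain (b), it remains to show that $\rho_j\le\rho/8$.

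We have $\gamma_k=1$ for $i<k\le j$. Part 3 of Lemma 8 gives
$$\sum_{k=i+2}^j\Big(\beta_k^2+\frac2\kappa\|s_k\|^2\Big)\le\rho^2.$$
Lemma 9(i) allows us to apply Lemma 9(ii) on $[i+1,j]$, with $Z=5\delta T\rho$ and $\vartheta=0$. Together with (R3), this gives
$$\sum_{k=i+2}^j|r_k|^2\le(20\delta T+8\theta+2\theta\sqrt T)\rho^2\le30\delta T\rho^2.$$
Consequently,
$$T\rho_j^2\le\sum_{k=i+2}^j\rho_k^2\le(30\delta T+\kappa/2)\rho^2\le T\rho^2/64.$$
Lemma 10 now proves the claim. Since $\gamma_K\ge1$, we get $\operatorname{Res}_K\le\sqrt2\,\varepsilon_n=8\cdot4^{-n}D$.

Each step moves $z$ by at most $\rho_k\le2R$, so $\|z_K-z^*\|_M\le2KR$. Strong monotonicity of $\nabla\phi$ and monotonicity of $\partial g$ give
$$\kappa^{-1}\|y_K-y^*\|^2\le\langle s_K,y_K-y^*\rangle+\langle r_K,z_K-z^*\rangle\le\varepsilon_n\|y_K-y^*\|+2KR\varepsilon_n.$$
As $K\ge\kappa$, we deduce
$$\|y_K-y^*\|^2\le\kappa^2\varepsilon_n^2+4\kappa KR\varepsilon_n\le96\kappa K4^{-n}D^2.$$
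Finally, $\nabla f^*\circ A^*$ is $\sigma^{-1/2}$-Lipschitz, and the iteration count follows from (7). ∎

In setting (P) no strong convexity is available to establish (b). The preceding sweep provides it instead, with the roles of $z$ and $y$ exchanged.

**Lemma 12.** *Let $(c_k)$ be the zigzag schedule with $T\ge2^{28}\theta^2(n+1)$. Suppose that $(z_k,r_k,s_k)$ and $(y_k,s_k,r_k)$ are runs, with weights $1/c_k$ and $c_k$, in $\theta$-cyclic sets containing $(z^*,0,0)$ and $(y^*,0,0)$, respectively. If $\rho_1$, $\|z_1-z^*\|$ and $\|y_1-y^*\|$ are at most $R$, then*
$$(\|r_K\|^2+\|s_K\|^2)^{1/2}\le2^{1-n}R,\qquad\|z_K-z^*\|\le2KR,\qquad\|y_K-y^*\|\le2KR.$$

*Proof.* In each sweep, call *active* the run whose weights increase. This is the first run for even $\nu$ and the second for odd $\nu$. We claim that the quantity $\rho_k$ of the active run is at most $\varepsilon_\nu:=2^{1-\nu}R$ throughout sweep $\nu$. Let $j$ and $l$ be the first and last indices of this sweep.

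For $\nu=0$, apply Lemma 10 with $i=j=1$, $\rho=8R$ and the reference point $(z^*,0,0)$.

Let $\nu\ge1$, and denote the active run by $(z_k,r_k,s_k)$, exchanging names if necessary. The claim for sweep $\nu-1$ concerns the other run, and it gives
$$\|r_{j-1}\|^2+4^{\ell_{\nu-1}}\|s_{j-1}\|^2\le\varepsilon_{\nu-1}^2.$$
Since $\gamma_j=2^{-\ell_\nu}$, property (R2) implies
$$\rho_j\le2^{-\ell_\nu}\varepsilon_{\nu-1}\le\rho/8,\qquad\text{where }\rho:=4\varepsilon_\nu.$$

If $\nu=1$, take $i=1$ and the reference point $(z^*,0,0)$. If $\nu\ge2$, let $i$ be the last index of sweep $\nu-2$, and take the $i$-th point of the run as reference point. In the latter case $\rho_i\le\varepsilon_{\nu-2}=\rho$, so
$$\|s^\circ\|\le\rho,\qquad\|r^\circ\|\le2^{-\ell_{\nu-1}-13}\rho,\qquad\sum_{k=i+1}^l\gamma_k\le4T\,2^{\ell_{\nu-1}}.$$
In both cases (a) holds and $\rho_i\le\rho$. The weights are nonincreasing on $[i,j-1]$, so (9) gives the rest of (b). Lemma 10 proves the claim.

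The final weight of the active run exceeds $1$, which gives the residual bound. By the claim and (9), each step moves $z$ and $y$ by at most $2R$. This gives the other two bounds. ∎

**Theorem 13.** *In setting* (P)*, let $\max\{1,\chi_0\}\le\chi<+\infty$. Run* (2) *with the zigzag schedule, where $T\ge2^{30}\chi^2(n+1)$. Then*
$$\operatorname{Res}_K\le2^{3-n}D,\qquad0\le L(x_K,z_K,y^*)-L(x^*,z^*,y^*)\le2^{6-n}KD^2.$$
*In particular, $O(\chi^2\log^3(1/\varepsilon))$ steps give $\operatorname{Res}_K\le\varepsilon D$ for $0<\varepsilon\le1/2$.*

*Proof.* Combine Lemmas 8 and 12, with $\theta=2\chi$ and $R=2\sqrt2D$. Returning to the original norm costs a factor $\sqrt2$, which gives the first bound.

By (3) and the subgradient inequality for $g$, the Lagrangian gap is at most
$$\langle r_K,z_K-z^*\rangle+\langle s_K,y_K-y^*\rangle\le\sqrt2\cdot2KR\cdot2^{1-n}R\le2^{6-n}KD^2.\qquad∎$$

By Example 5, this iteration count is optimal for (2) up to a factor $O(\log^2(1/\varepsilon))$ when $\varepsilon\le\chi^{-2}$. Lemma 2 gives the following consequence.

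**Corollary 14.** *Let $g(z)=\sum_{i=1}^dg_i(z^i)$ with arbitrary proper, convex and lower semicontinuous functions $g_i$, and let $0<\|B\|\le1$. With the schedules above,* (2) *reaches $\operatorname{Res}_K\le\varepsilon D$ after*

- *$O(\chi_B^2\log^3(1/\varepsilon))$ steps in setting* (P)*;*
- *$O(\kappa\chi_B^2\log^3(1/\varepsilon))$ steps in setting* (S)*.*

*Neither the schedules nor the numbers of steps depend on $g$ or $b$.*

This covers linear programs, network flows with convex costs, and least squares problems with any separable convex regularizer. Without the normalization, $\chi_B$ is replaced by $\|B\|\chi_B$. For a totally unimodular $m\times d$ matrix this number is at most $m\sqrt{md}$, because the inverses of its nonsingular square submatrices have entries in $\{0,\pm1\}$.

Next we accelerate the scheme by placing it inside an inexact proximal point loop, which is a standard device. In setting (P), the map $J_c$ from (11) is one step of (2), acting on $u=(z,y)$.

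**Theorem 15.** *In setting* (P)*, let $\max\{1,\chi_0\}\le\chi<+\infty$. Take the zigzag schedule with $T=2^{30}(n+1)$, and let*
$$p=\big\lceil\chi\ln\big(2^{\,n+1+7(n+2)^2}K\big)\big\rceil.$$
*Put $\hat u_0=(z_0,y_0)$. For $k=1,\dots,K$, obtain $\hat u_k$ by $p$ iterations of*
$$v\mapsto J_{c_k}\big((1-\chi^{-1})v+\chi^{-1}\hat u_{k-1}\big),\tag{14}$$
*started at $\hat u_{k-1}$. Then $J_1\hat u_K$ has a residual of norm at most $2^{4-n}D$. The total number of steps is $O(\chi n^5)$.*

*Proof.* Let $J_c^\chi=(\mathrm{Id}+\chi\mathcal M_c^{-1}\mathcal T)^{-1}$, $u_0=\hat u_0$ and $u_k=J^\chi_{c_k}u_{k-1}$. Then $\mathcal M_{c_k}(u_{k-1}-u_k)$ is $\chi$ times a residual of $u_k$.

Multiplying all residuals by $\chi$ divides the constant in (8) by $\chi$. The proof of Lemma 8 therefore shows that $u_k$ and its scaled residuals form two runs in $2$-cyclic sets, with the same $R$. By Lemma 12, $u_K$ has a residual of norm at most $2^{3-n}D$. Hence
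$$\|u_K-J_1u_K\|_1\le2^{3-n}D.$$

In the norm $\|\cdot\|_{c_k}$, the map (14) is a contraction with factor $1-1/\chi$ and fixed point $J^\chi_{c_k}\hat u_{k-1}$. It also preserves the ball with center $u^*=(z^*,y^*)$ and radius $\|\hat u_{k-1}-u^*\|_{c_k}$. Thus
$$\|\hat u_k-u^*\|_{c_k}\le\|\hat u_{k-1}-u^*\|_{c_k},$$
$$\|\hat u_k-u_k\|_{c_k}\le\|\hat u_{k-1}-u_{k-1}\|_{c_k}+e^{-p/\chi}\|\hat u_{k-1}-u^*\|_{c_k}.$$

We have $\|\cdot\|_{c'}\le2^{|\log_2(c'/c)|/2}\|\cdot\|_c$. The total variation of $\log_2c_k$, including a final return to $c=1$, is $13(n+1)(n+2)$. It follows that
$$\|\hat u_K-u_K\|_1\le K\,2^{7(n+2)^2}e^{-p/\chi}\sqrt2D\le2^{-n}D.$$
Since $\mathrm{Id}-J_1$ is nonexpansive, the residual $\mathcal M_1(\hat u_K-J_1\hat u_K)$ of $J_1\hat u_K$ has norm at most $9\sqrt2\cdot2^{-n}D$. Finally, $K=O(n^3)$ and $p=O(\chi n^2)$. ∎

By Example 6, the linear dependence on $\chi$ is optimal among span methods.

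Lemma 12 also applies to ADMM, that is, to Douglas–Rachford splitting, when one function is generalized quadratic. We regard the minimization of $f+g$ over $\mathcal G$ as problem (1) with $A=-\mathrm{Id}$, $B=\mathrm{Id}$ and $b=0$. The iteration is
$$\begin{cases}
x_k=\operatorname{Prox}_{f/c_k}(z_{k-1}-y_{k-1}/c_k),\\
z_k=\operatorname{Prox}_{g/c_k}(x_k+y_{k-1}/c_k),\\
y_k=y_{k-1}+c_k(x_k-z_k).
\end{cases}\tag{15}$$
Its usual residuals are $r_k=c_k(z_{k-1}-z_k)$ and $s_k=z_k-x_k$.

**Theorem 16.** *Assume that the graph of $\partial g$ is an affine subspace, that $y_0\in\partial g(z_0)$, and that $\max\{1,\chi_0\}\le\chi<+\infty$. Run* (15) *with the zigzag schedule, where $T\ge2^{30}\chi^2(n+1)$. Then $\operatorname{Res}_K\le2^{3-n}D$.*

*Proof.* We have $y_k\in\partial g(z_k)$ and $r_k-y_k\in\partial f(z_k-s_k)$. So $(x_k,z_k,y_k-r_k)$ has residual $(r_k,s_k)$.

As in Lemma 8, the triples $(z_k,r_k,s_k)$ and $(z^*,0,0)$ lie in a $\chi$-cyclic set. Using $W(s)=V(r^\circ,s)+\langle r^\circ,s\rangle$, we see that the triples $(y_k,s_k,r_k)$ and $(y^*,0,0)$ lie in a $(\chi+1)$-cyclic set. We take $\theta=2\chi$.

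Let $\gamma_k=1/c_k$. Both sequences satisfy (R1). Write $\Delta$ for the difference between the indices $k$ and $k-1$. Monotonicity of $\partial f$ and $\partial g$ gives
$$\langle\Delta r,\Delta z\rangle+\langle\Delta s,\Delta y\rangle\ge\langle\Delta r,\Delta s\rangle.$$
After multiplication by $2\gamma_k$, this becomes (R2) with $\beta_k=\|\gamma_k\Delta r+\Delta s\|$. For a constant penalty, the resulting monotonicity of the residual is due to He and Yuan [13]. The second sequence satisfies (R2) with $\beta_k/\gamma_k$.

The pairs $(\gamma_kr_k,s_k/\gamma_k)=-(\Delta z,\Delta y)$ belong to the monotone linear subspace parallel to the graph of $\partial g$. With $\lambda=\gamma_k/\gamma_{k-1}$, linear combinations of two consecutive pairs give
$$\langle\Delta r,s_k-\lambda^2s_{k-1}\rangle\ge0,\qquad\langle r_k-\lambda^{-2}r_{k-1},\Delta s\rangle\ge0.$$
The first inequality implies
$$\gamma_k\|\Delta r\|\le\|\gamma_k\Delta r+s_k-\lambda^2s_{k-1}\|\le\beta_k+|\lambda^2-1|\,\|s_{k-1}\|,$$
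which is (R3). The second gives (R3) for the other sequence in the same way.

The first step maps $z_0+y_0$ to $z_1+y_1$ by the Douglas–Rachford operator, which is nonexpansive and fixes $z^*+y^*$. Together with monotonicity of $\partial g$, this gives $\|(z_1,y_1)-(z^*,y^*)\|\le\sqrt2D$. Hence Lemma 12 applies with $R=3D$. ∎

For example, let $f$ be separable on $\mathbb R^d$, and let $g$ be the indicator function of $\{z:Cz=q\}$ with $C\ne0$. Then
$$V(r,s)=\inf\{f(x)-\langle r,x\rangle:Cx=q-Cs\}-\langle r,s\rangle,$$
and the proof of Lemma 2 gives $\chi_0\le1+\|C\|\chi_C$. For two quadratic functions we obtain the original iteration of Douglas and Rachford [11].

**Corollary 17.** *Let $Q_1,Q_2$ be bounded, self-adjoint and positive semidefinite operators, and let $Q=Q_1+Q_2$ satisfy $\kappa^{-1}\mathrm{Id}\preccurlyeq Q\preccurlyeq\mathrm{Id}$. Put $\chi=\max\{1,\|Q^{-1}Q_2\|\}$. There is a periodic sequence $(c_k)$, depending only on $\kappa$ and $\chi$, for which*
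$$(c_k\mathrm{Id}+Q_2)x_k=(c_k\mathrm{Id}-Q_1)z_{k-1}+q,\qquad(c_k\mathrm{Id}+Q_1)z_k=c_kx_k+Q_1z_{k-1}$$
*reduces $\|z_k-Q^{-1}q\|$ by the factor $\varepsilon$ in $O\big(\chi^2\log^2(2\kappa)\log(2\kappa/\varepsilon)\big)$ steps.*

*Proof.* This is (15) for $g(z)=\frac12\langle Q_1z,z\rangle$ and $f(x)=\frac12\langle Q_2x,x\rangle-\langle q,x\rangle$, with $y_k=Q_1z_k$. The function $V$ is quadratic, and its mixed term is $-\langle r,Q^{-1}Q_2s\rangle$. Hence $\chi_0\le\chi$.

Moreover, $z_k-z^*=Q^{-1}(r_k+Q_2s_k)$ and $D\le\sqrt2\|z_0-z^*\|$. By Theorem 16, one schedule multiplies the error by at most $16\kappa2^{-n}$. For $n=\lceil2\log_2(16\kappa)\rceil$ this factor is at most $1/(16\kappa)$, at a cost of $O(\chi^2\log^3(2\kappa))$ steps. Repeating the schedule gives the result. ∎

For commuting operators, $\chi=1$. For the directional splitting of a discretized elliptic operator, a mesh-independent bound on $\chi$ is a discrete $H^2$ estimate of the form $\|Q_2z\|\le\chi\|Qz\|$. Whenever such an estimate holds, the iteration count is polylogarithmic in the condition number.

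## 5 Conclusions and perspective

When the coupling constant is finite, a prescribed time-varying penalty gives Proximal AMA polylogarithmic complexity in settings (S) and (P). This includes all separable convex programs in finite dimension that have a saddle point. In setting (P), the optimal dependence on the coupling constant is, up to logarithms of the accuracy, quadratic for the iteration (2) and linear for span methods.

Several questions remain open.

(i) The powers of the logarithm and the numerical constants are probably far from optimal. As stated, the schedules are too slow for practical use. Since the residuals are observable, it is natural to choose the speed and the range of the sweeps adaptively.

(ii) Theorem 16 uses the affine structure of $\partial g$ only for (R3). We do not know whether it holds for ADMM with two arbitrary convex functions.

(iii) We have treated only the unit step discretization of the system in [5], without explicit gradient steps on additional smooth terms. Such steps restrict the admissible range of the penalty. Their effect on the complexity, and the corresponding estimates for the continuous trajectories, remain to be determined.

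## References

[1] D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Math. Program.* 201 (2023).

[2] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] G. Birkhoff, R. S. Varga, Implicit alternating direction methods, *Trans. Amer. Math. Soc.* 92 (1959).

[4] S. Bitterlich, R. I. Boţ, E. R. Csetnek, G. Wanka, The proximal alternating minimization algorithm for two-block separable convex optimization problems with linear constraints, *J. Optim. Theory Appl.* 182 (2019).

[5] S. Bitterlich, E. R. Csetnek, G. Wanka, A dynamical approach to two-block separable convex optimization problems with linear constraints, arXiv:2005.09953.

[6] D. Braess, W. Hackbusch, A new convergence proof for the multigrid method including the V-cycle, *SIAM J. Numer. Anal.* 20 (1983).

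[7] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011).

[8] R. Cole, C. Hertrich, Y. Tao, L. A. Végh, A first order method for linear programming parameterized by circuit imbalance, *Proc. IPCO*, 2024.

[9] L. Condat, A. Sadiev, P. Richtárik, A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization, arXiv:2604.09245.

[10] D. Davis, W. Yin, Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions, *Math. Oper. Res.* 42 (2017).

[11] J. Douglas, H. H. Rachford, On the numerical solution of heat conduction problems in two and three space variables, *Trans. Amer. Math. Soc.* 82 (1956).

[12] P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, *IEEE Trans. Automat. Control* 62 (2017).

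[13] B. He, X. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, *Numer. Math.* 130 (2015).

[14] D. S. Hochbaum, J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM* 37 (1990).

[15] D. Kovalev, E. Borodich, On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms, arXiv:2411.14601.

[16] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992).

[17] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021).

[18] C. Pearcy, On convergence of alternating direction procedures, *Numer. Math.* 4 (1962).

[19] T. K. Pong, The proximal-proximal gradient algorithm, arXiv:1305.4704.

[20] G. W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.* 112 (1989).

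[21] M. J. Todd, A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, *Oper. Res.* 38 (1990).

[22] P. Tseng, Applications of a splitting algorithm to decomposition in convex programming and variational inequalities, *SIAM J. Control Optim.* 29 (1991).

[23] E. L. Wachspress, Optimum alternating-direction-implicit iteration parameters for a model problem, *J. Soc. Indust. Appl. Math.* 10 (1962).

[24] O. B. Widlund, On the rate of convergence of an alternating direction implicit method in a noncommutative case, *Math. Comp.* 20 (1966).
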